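# ONE SIGN IDENTITY SUFFICES: A SHORT PROOF OF THE SIGNED-EMA CONVERGENCE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Signed-EMA update of COMPASS (Anonymous, 2026) blends a compressed gradient with a copy whose signs come from a delayed anchor. The main theorem of that paper bounds the average expected squared gradient norm of plain steps along this blend. It assumes a fixed smooth objective that is bounded below, bounded second moments, retention of direction and magnitude, and a weighted sign-error rate below one half. We give a simpler proof with the same assumptions and constants. We view a whole run as one vector and apply one sign identity twice, obtaining both the descent coefficient and the damping factor. The original damping lemma and the per-step recursion in expectation are no longer needed. The same proof shows that the stochastic assumptions need only hold on average over the run, in which case the signs may depend on the current minibatch.

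## 1 INTRODUCTION

COMPASS (Anonymous, 2026) post-trains language models over slow links with two sources of gradient information. A fast circuit produces a current but compressed gradient $g_t$, and an anchor circuit returns a delayed sign vector $s_t$. The convergence theorem of that paper (Theorem 2, restated and proved as Theorem 7) concerns steps along

$$u_t=\alpha g_t+(1-\alpha)v_t,\qquad v_t=|g_t|\odot s_t .$$

The signs affect the bound in two ways. Disagreement with the true gradient $f_t$ weakens descent, while disagreement with $g_t$ shortens the step. The original proof uses a different argument for each effect. For the first, it computes a conditional inner product in terms of a random error ratio. For the second, it proves a lemma that evaluates $u_t$ on agreeing and disagreeing coordinates, then converts that lemma into a moment bound. Both estimates enter a recursion for the expected objective.

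We observe that the two effects are the same calculation. Since $v_t$ and $g_t$ have equal length, the smoothness inequality involves the signs only through $\langle f_t,v_t\rangle$ and $\langle g_t,v_t\rangle$. A single formula for $\langle x,v_t\rangle$ evaluates both. The formula survives averaging over time and randomness, so we can apply it to the entire run at once.

This gives a proof with no auxiliary lemma beyond the standard smoothness inequality. The original proof is already short, and we keep its classical use of smoothness and telescoping. Our simplification concerns the part that is specific to Signed-EMA.

## 2 RELATED WORK

**Anchor-guided training.** Ramasinghe et al. (2026) introduced the two-circuit design and analyzed a spectral correction. Anonymous (2026) replaced that correction with Signed-EMA. The update, Assumptions 1–5 and Theorem 1 below are theirs. Their Appendix G contains the only earlier proof of the theorem that we know, and Section 4.3 compares the two arguments.

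**Biased SGD.** Summing a smoothness inequality is the standard route to nonconvex stationarity bounds. We follow Ghadimi & Lan (2013) in summing along the sample path before taking expectations. Ajalloeian & Stich (2020) and Demidovich et al. (2023) treat general biased gradients. Theorem 3 of the latter assumes an alignment bound and a second-moment bound for the update. Invoking it would leave both bounds to be verified for Signed-EMA, and its stated constants are twice as large in two of the three terms. We use no general convergence theorem.

**Sign-based updates.** Writing an inner product with a sign vector as its ideal value minus twice the mass on wrong signs is a device from the analysis of signSGD (Bernstein et al., 2018); see also Safaryan & Richtárik (2021). Anonymous (2026) applies a weighted version to the true gradient. We apply it to the fast gradient as well, where it yields the damping factor by expanding a square.

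## 3 PRELIMINARIES: THE SIGNED-EMA STEP

Fix $F:\mathbb R^d\to\mathbb R$, a deterministic start $w_0$, a blend $\alpha\in[0,1]$, a step size $\eta>0$ and an integer $T\ge1$. Given random vectors $g_t\in\mathbb R^d$ and $s_t\in\{-1,+1\}^d$, the iteration is

$$v_t=|g_t|\odot s_t,\qquad u_t=\alpha g_t+(1-\alpha)v_t,\qquad w_{t+1}=w_t-\eta u_t. \tag{1}$$

Absolute values and $\odot$ act coordinatewise, and $\operatorname{sign}(0)=+1$. The history $\mathcal F_t$ is a $\sigma$-field for which $w_t$ and $s_t$ are measurable. Put

$$f_t=\nabla F(w_t),\qquad \bar g_t=\mathbb E[g_t\mid\mathcal F_t],\qquad m_t=\mathbb E\big[|g_t|\,\big|\,\mathcal F_t\big].$$

If $\nabla F$ is $L$-Lipschitz, the usual smoothness inequality holds:

$$F(w+h)-F(w)-\langle\nabla F(w),h\rangle=\int_0^1\langle\nabla F(w+\theta h)-\nabla F(w),h\rangle\,d\theta\le\frac L2\|h\|^2. \tag{2}$$

## 4 ANALYSIS

### 4.1 Assumptions

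We keep the numbering of Anonymous (2026). The constants satisfy $\kappa,\kappa_m\in[0,1)$, $\delta,\delta_m\ge0$, $\psi\in[0,1/2)$ and $0\le G<\infty$. Assumptions 2–5 hold for each $0\le t<T$, and inequalities between random variables hold almost surely.

**Assumption 1** (Smoothness). $\nabla F$ is $L$-Lipschitz, and $F\ge F^\star>-\infty$.

**Assumption 2** (Second moment). $\mathbb E\|g_t\|^2\le G^2$.

**Assumption 3** (Direction retention). $\langle f_t,\bar g_t\rangle\ge(1-\kappa)\|f_t\|^2-\delta$.

**Assumption 4** (Magnitude retention). $\langle|f_t|,|\bar g_t|\rangle\ge(1-\kappa_m)\|f_t\|^2-\delta_m$.

**Assumption 5** (Weighted sign fidelity). $\sum_i|f_{t,i}|\,m_{t,i}\,\mathbf 1[s_{t,i}\ne\operatorname{sign}f_{t,i}]\le\psi\,\langle|f_t|,m_t\rangle$.

The disagreement level $\nu$ is any number in $[0,1]$ such that

$$\mathbb E\sum_i g_{t,i}^2\,\mathbf 1[s_{t,i}\ne\operatorname{sign}g_{t,i}]\ge\nu\,\mathbb E\|g_t\|^2\qquad(0\le t<T). \tag{3}$$

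The source states Assumption 5 and Eq. (3) as bounds on ratios. We have cleared the denominators. When a denominator vanishes, both sides of our inequality are zero, so every case allowed there is covered here.

### 4.2 Main result

**Theorem 1** (Anonymous, 2026, Theorems 2 and 7). *In the setting of Section 3, let Assumptions 1–5 and Eq. (3) hold, and set*

$$\mu_\alpha=\alpha(1-\kappa)+(1-\alpha)(1-2\psi)(1-\kappa_m),\qquad\delta_\alpha=\alpha\delta+(1-\alpha)(1-2\psi)\delta_m.$$

*Then $\mu_\alpha>0$ and*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac{F(w_0)-F^\star}{\mu_\alpha\eta T}+\frac{\delta_\alpha}{\mu_\alpha}+\frac{L\eta G^2\,[1-4\alpha(1-\alpha)\nu]}{2\mu_\alpha}. \tag{4}$$

*Proof.* For sequences $x=(x_t)_{t<T}$ and $y=(y_t)_{t<T}$ of square-integrable random vectors, define

$$\langle x,y\rangle_T=\frac1T\sum_t\mathbb E\langle x_t,y_t\rangle,\qquad W(x)=\frac1T\sum_{t,i}\mathbb E\Big[|x_{t,i}|\,|g_{t,i}|\,\mathbf 1[s_{t,i}\ne\operatorname{sign}x_{t,i}]\Big],$$

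and write $\|x\|_T^2=\langle x,x\rangle_T$. We have $\|v\|_T=\|g\|_T\le G$. Hence $u$ and $w$ are square-integrable, and so is $f$, because $\nabla F$ is Lipschitz. The goal is to bound $\|f\|_T^2$.

*Average the hypotheses.* Take expectations in Assumptions 3–5, using $|\bar g_t|\le m_t$ in Assumption 4. Since $f_t$ and $s_t$ are $\mathcal F_t$-measurable, the tower property replaces $\bar g_t$ by $g_t$ and $m_t$ by $|g_t|$. Averaging these inequalities and Eq. (3) over $t$ gives

$$\begin{aligned}\langle f,g\rangle_T&\ge(1-\kappa)\|f\|_T^2-\delta,&\qquad W(f)&\le\psi\,\langle|f|,|g|\rangle_T,\\ \langle|f|,|g|\rangle_T&\ge(1-\kappa_m)\|f\|_T^2-\delta_m,&\qquad W(g)&\ge\nu\,\|g\|_T^2.\end{aligned} \tag{5}$$

*Apply the sign identity.* The product $x_{t,i}v_{t,i}$ equals $\pm|x_{t,i}||g_{t,i}|$, with the minus sign when $s_{t,i}\ne\operatorname{sign}x_{t,i}$. Therefore

$$\langle x,v\rangle_T=\langle|x|,|g|\rangle_T-2W(x). \tag{6}$$

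Taking $x=f$ and $x=g$ gives $\langle f,v\rangle_T\ge(1-2\psi)\langle|f|,|g|\rangle_T$ and $\langle g,v\rangle_T\le(1-2\nu)\|g\|_T^2$. By bilinearity and Eq. (5),

$$\begin{aligned}\langle f,u\rangle_T&=\alpha\langle f,g\rangle_T+(1-\alpha)\langle f,v\rangle_T\ \ge\ \mu_\alpha\|f\|_T^2-\delta_\alpha,\\ \|u\|_T^2&=\big(\alpha^2+(1-\alpha)^2\big)\|g\|_T^2+2\alpha(1-\alpha)\langle g,v\rangle_T\ \le\ [1-4\alpha(1-\alpha)\nu]\,G^2,\end{aligned} \tag{7}$$

where we used $1-2\psi>0$ and $4\alpha(1-\alpha)\nu\le1$.

*Telescope.* Sum Eq. (2) along the path with $w=w_t$ and $h=-\eta u_t$, and use $F(w_T)\ge F^\star$. Taking the expectation and dividing by $\eta T$ yields

$$\langle f,u\rangle_T\le\frac{F(w_0)-F^\star}{\eta T}+\frac{L\eta}2\|u\|_T^2 .$$

Insert Eq. (7) and divide by $\mu_\alpha$, which is a convex combination of two positive numbers. ∎

### 4.3 Interpretation

**What is simpler.** Table 1 compares the argument with Appendix G of Anonymous (2026). It counts only what the original proof uses, which excludes their Lemmas 3, 5 and 6. Both proofs rely on smoothness, the tower property and $|\bar g_t|\le m_t$.

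Table 1: Ingredients of the two proofs. Numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Descent coefficient | Conditional identity with a random ratio $\psi_t$ | Eq. (6) at $x=f$ |
| Damping factor | Coordinate cases for $u_t$ (Lemma 4), then ratios $\nu_t$ and Eq. (10) | Eq. (6) at $x=g$ |
| Accumulating progress | Recursion for $\mathbb EF(w_t)$ (Eq. (13)) | One pathwise sum |

**Averaged hypotheses suffice.** The history $\mathcal F_t$ plays no role after Eq. (5). The proof therefore gives a more general statement at no extra cost.

**Corollary 2.** *Let Assumption 1 hold, and run Eq. (1) from a deterministic $w_0$ with random $g_t\in\mathbb R^d$ and $s_t\in\{-1,+1\}^d$ having any joint distribution. Suppose that $\|g\|_T\le G$ and that the four inequalities in Eq. (5) hold, with constants in the ranges of Section 4.1. Then Eq. (4) holds.*

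*Proof.* Omit the derivation of Eq. (5) from the proof of Theorem 1. ∎

Anonymous (2026, Appendix G.1) notes that its conditioning does not cover guidance computed from the current minibatch. Corollary 2 allows such guidance, provided Eq. (5) holds for it.

The corollary also tolerates occasional steps on which every sign is wrong. For example, suppose $f_0\ne0$, take $g_t=f_t$, and form $s_t$ by flipping each sign of $f_t$ with an independent fresh coin of probability $p\in(0,1/2)$. Then $W(f)=W(g)=p\|f\|_T^2$, so the corollary applies with $G=\|f\|_T$, $\kappa=\kappa_m=\delta=\delta_m=0$ and $\psi=\nu=p$. Assumption 5 fails for every $\psi<1/2$, because all signs at step $0$ are wrong with probability $p^d>0$. The averaged hypotheses are thus strictly weaker.

**Scope.** Like the original theorem, these results concern plain steps on a fixed objective. They do not cover AdamW or changing reinforcement-learning surrogates, and they do not verify the hypotheses for any particular compressor.

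## 5 CONCLUSION

The descent coefficient and the damping factor in the Signed-EMA bound come from one identity, evaluated at the true gradient and at the fast gradient. Combined with the summed smoothness inequality, it proves the COMPASS theorem with unchanged assumptions and constants. The argument uses the stochastic assumptions only through their averages over the run.

## 6 AI USE STATEMENT

An AI assistant developed the argument and wrote this paper. The proofs have not been formally machine-checked.

## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. *arXiv preprint arXiv:2008.00051*, 2020.

Anonymous. COMPASS: Anchor-guided communication for decentralized language model post-training. Under review at ICLR 2027, 2026.

Jeremy Bernstein, Yu-Xiang Wang, Kamyar Azizzadenesheli, and Anima Anandkumar. signSGD: Compressed optimisation for non-convex problems. In *International Conference on Machine Learning*, 2018. arXiv:1802.04434.

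Yury Demidovich, Grigory Malinovsky, Igor Sokolov, and Peter Richtárik. A guide through the zoo of biased SGD. *arXiv preprint arXiv:2305.16296*, 2023.

Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013. arXiv:1309.5549.

Sameera Ramasinghe, Shamane Siriwardhana, Thalaiyasingam Ajanthan, Hadi Mohaghegh Dolatabadi, Chamin P Hewa Koneputugodage, Gil Avraham, Violetta Shevchenko, James Snewin, Karol Pajak, Harry Xi, and Alexander Long. Communication-efficient LLM adaptation over decentralized GPU meshes. *arXiv preprint arXiv:2609.14339*, 2026.

Mher Safaryan and Peter Richtárik. Stochastic sign descent methods: New algorithms and better theory. In *International Conference on Machine Learning*, 2021. arXiv:1905.12938.
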